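# Absolute versus almost everywhere classification: a diagonal proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier reads the data that hold in an unknown structure and has to settle, in the limit, whether the structure satisfies a sentence $\varphi$. Jain, Martin and Stephan showed that, for suitable data, a computable classifier can do this up to a null set of errors although no sentence almost equivalent to $\varphi$ can be classified without error. We prove this theorem by a single diagonalization, with no analysis of what first-order sentences can express. The sentence $\varphi$ is atomic, the set of possible data is recursive, and the classifier only reports whether it has seen a datum.

## 1 Introduction

In classification in the limit [4, 7], one answers a yes-or-no question about an infinite object from a growing supply of information, and the answer may be revised finitely often. A classifier that converges everywhere but errs on a null set gives perfect answers to a slightly different question. One may hope that this other question can be asked in the same language as the original one, so that tolerating errors amounts to rewording the question.

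Jain, Martin and Stephan [6] refuted this hope. Their Proposition 15, which they single out as fundamental, separates almost everywhere classification following a sentence from absolute classification following any almost equivalent sentence. This is the theorem proved here. Their proof, the only earlier one we know of, builds the data from a sequence in which every binary string occurs. It then combines a locking sequence [1], a pumping property of first-order sentences, a padding of Martin-Löf random sequences that aligns them with the data, and a computation of measures.

None of these steps is needed. For the $n$-th sentence of the language we reserve a set of models of $\varphi$ of positive measure, and one test world in that set. If the sentence holds in the test world, the data make that world look like a model of $\neg\varphi$. Otherwise they make it look like all the other worlds in the reserved set. In both cases, absolute classification spreads a disagreement with $\varphi$ over a set of positive measure. The two ingredients are classical: Cantor's diagonal method [2], and the fact that worlds with the same data cannot be told apart (see the treatment of underdetermination in [7]).

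Section 2 recalls the definitions and Section 3 contains the whole proof, which relies on no cited result. Section 4, which the proof does not use, compares our data with those of [6]. Section 5 concludes.

## 2 Absolute and almost everywhere classification

The notions below are those of [6]. The *standard* vocabulary $\mathcal V$ has a constant $\bar 0$, a unary function symbol $s$ and a unary predicate symbol $P$. We write $\bar n$ for $s^n(\bar 0)$. Unless stated otherwise, $\mathcal V$ is standard and the set $\mathcal L$ of *sentences* consists of the closed first-order formulas over $\mathcal V$, with equality.

A *possible world* is a structure with domain $\mathbb N$ in which $\bar 0$ and $s$ have their usual meaning and $P$ is arbitrary. We identify a world with the characteristic sequence of $P$. The set $\mathcal W$ of all worlds thereby becomes $\{0,1\}^\omega$, and $\mu$ denotes its standard measure: the extensions of a string of length $k$ form a *cylinder* of measure $2^{-k}$. We write $\mathrm{Mod}(\varphi)$ for the set of worlds that satisfy $\varphi$. Sentences $\varphi$ and $\psi$ are *almost equivalent* if $\mathrm{Mod}(\varphi)\mathbin{\Delta}\mathrm{Mod}(\psi)$ is null.

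The remaining parameter is an infinite set $\mathcal D$ of first-order sentences, the *possible data*.

**Definition 1.** The *diagram* of a world is the set of possible data that it satisfies. An *environment* for the world is an infinite sequence over $\mathcal D\cup\{\#\}$ whose entries other than the pause symbol $\#$ make up exactly its diagram.

**Definition 2.** A *classifier* is a partial function $f$ from $(\mathcal D\cup\{\#\})^*$ to $\{0,1\}$. It *classifies $\mathcal W$ in the limit following* $U\subseteq\mathcal W$ if it converges to $1$ along every environment for a world in $U$, and to $0$ along every environment for a world outside $U$.

**Definition 3.** Let $\varphi$ be a sentence. We call $\mathcal W$ *classifiable in the limit following $\varphi$* if some classifier satisfies Definition 2 with $U=\mathrm{Mod}(\varphi)$. We add *almost everywhere* if it is only required that $U\mathbin{\Delta}\mathrm{Mod}(\varphi)$ be null, and *computably* if the classifier is required to be computable.

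Two worlds with the same diagram have a common environment, along which a classifier has at most one limit. This gives the only fact about classifiers that the proof uses.

**Property 4.** *If some classifier classifies $\mathcal W$ in the limit following $U$, then two worlds with the same diagram are both in $U$ or both outside $U$.*

## 3 Classifiable versus definable sets

The next proposition is [6, Proposition 15], with the additional information that $\varphi$ can be taken atomic and $\mathcal D$ recursive.

**Proposition 5.** *Let $\mathcal V$ be standard, let $\mathcal L$ be first-order, and put $\varphi\equiv P(\bar 0)$. There is a recursive set $\mathcal D$ of possible data with the following properties.*

1. *Some computable classifier classifies $\mathcal W$ in the limit following $\varphi$ almost everywhere.*
2. *If $\psi\in\mathcal L$ is almost equivalent to $\varphi$, then no classifier, computable or not, classifies $\mathcal W$ in the limit following $\psi$.*

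**Proof.** Let $\psi_1,\psi_2,\dots$ be an effective enumeration of $\mathcal L$. Define $\chi$ and, for $n\ge 1$, $\gamma_n$ and $\delta_n$ by

$$
\begin{aligned}
\chi&\equiv\forall x\,\bigl(P(s(x))\to P(x)\bigr),\\
\gamma_n&\equiv P(\bar 0)\wedge\dots\wedge P(\overline{n-1})\wedge\neg P(\bar n),\\
\delta_n&\equiv\gamma_n\wedge\neg(\chi\wedge\psi_n).
\end{aligned}
$$

Put $\mathcal D=\{\delta_n:n\ge1\}$. This set is infinite and recursive, since $\delta_n$ is computable from $n$ and has length at least $n$.

The sentences $\gamma_n$ partition $\mathrm{Mod}(\varphi)\setminus\{1^\omega\}$. The sentence $\chi$ has countably many models, namely $1^\omega$ and the worlds $\mathfrak M_n=1^n0^\omega$ with $n\ge0$. In particular, $\mathfrak M_n$ is the only model of $\gamma_n\wedge\chi$.

For part 1, let $f$ output $1$ if its input contains an entry other than $\#$, and $0$ otherwise. Then $f$ classifies $\mathcal W$ in the limit following $\bigcup_{n\ge1}\mathrm{Mod}(\delta_n)$. This set differs from $\mathrm{Mod}(\varphi)$ only on models of $\chi$, hence on a null set.

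For part 2, suppose that $\mathcal W$ is classifiable in the limit following $\psi_n$. There are two cases.

**Case 1.** $\mathfrak M_n\models\psi_n$. Then the diagram of $\mathfrak M_n$ is empty, as is the diagram of every model of $\neg\varphi$. By Property 4, all models of $\neg\varphi$ satisfy $\psi_n$. So $\psi_n$ and $\varphi$ disagree on a set of measure at least $1/2$.

**Case 2.** $\mathfrak M_n\not\models\psi_n$. Then every model of $\gamma_n$, including $\mathfrak M_n$, has diagram $\{\delta_n\}$. By Property 4, no model of $\gamma_n$ satisfies $\psi_n$. As all of them satisfy $\varphi$, the two sentences disagree on a set of measure at least $2^{-n-1}$.

In neither case is $\psi_n$ almost equivalent to $\varphi$. ■

The classifier $f$ changes its mind at most once and misclassifies only countably many worlds. Still, neither $f$ nor any other classifier that succeeds almost everywhere has a definable set of errors. Indeed, if $\theta$ defined that set, the classifier would be exact for $\varphi\leftrightarrow\neg\theta$, contrary to part 2.

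Since the proof never looks inside $\psi_n$, it also applies to the other languages considered in [6].

**Corollary 6.** *Proposition 5 remains true when $\mathcal V$ is enriched with any of $<$, $+$ and $*$, interpreted as usual, and when $\mu$ is any atomless Borel probability measure that is positive on all cylinders. If $\mathcal D$ is not required to be recursive, then $\mathcal L$ can moreover be the set of monadic second-order sentences.*

**Proof.** The only facts used about $\mu$ are that countable sets are null and cylinders are not. The vocabulary plays no role beyond containing $\bar0$, $s$ and $P$. In the second-order case the data must remain first-order. So, inside $\delta_n$, replace $\psi_n$ by $\bar0=\bar0$ if $\mathfrak M_n\models\psi_n$, and by $\bar0\ne\bar0$ otherwise. This leaves $\mathrm{Mod}(\delta_n)$ unchanged. ■

## 4 Literals versus arbitrary data

In this section $\mu$ is the standard measure. The statement of [6, Proposition 15] allows any set of possible data, but the proof given there uses only *literals*, that is, sentences $P(\bar n)$ and $\neg P(\bar n)$. On the other hand, that proof writes $\varphi$ with the symbol $<$, which the standard vocabulary lacks. Proposition 5 and Corollary 6 establish the statement both without and with $<$. We now show that literals cannot work without $<$, and that with $<$ the data of [6] also admit a short treatment.

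Call a binary sequence, or the set or world it represents, *rich* if every binary string occurs in it. Every string then occurs infinitely often. Almost all sequences are rich.

We use the following form of Hanf's locality theorem [5] (see also [3]). For every first-order sentence over a finite relational vocabulary there is a radius $r\geq 1$ with this property: two countable structures of bounded degree agree on the sentence whenever each isomorphism type of pointed ball of radius $r$ occurs equally often in both. Przybyłko and Skrzypczak [8] make a similar use of locality to compute measures of definable sets of trees.

**Proposition 7.** *Let $\mathcal V$ be standard, let $\mathcal L$ be first-order, and let $\mathcal D$ consist of literals. If $\mathcal W$ is classifiable in the limit following $\varphi$ almost everywhere, then it is classifiable in the limit following some sentence almost equivalent to $\varphi$.*

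**Proof.** Rewrite $\varphi$ in terms of $P$ and the successor relation, and take $r$ from Hanf's theorem. In a rich world, the balls with centre at least $r$ realize every labelled path with $2r+1$ vertices infinitely often. The remaining balls are determined by the first $2r$ bits. Hence rich worlds that share these bits agree on $\varphi$. So $\varphi$ is almost equivalent to a Boolean combination $\psi$ of the sentences $P(\bar n)$, $n<2r$.

Let a classifier classify $\mathcal W$ in the limit following $U$, with $U\mathbin{\Delta}\mathrm{Mod}(\psi)$ null. Suppose that $\mathcal D$ contains neither $P(\bar n)$ nor $\neg P(\bar n)$. Flipping bit $n$ preserves $\mu$ and, by Property 4, preserves $U$. So $\mathrm{Mod}(\psi)$ differs from its image under the flip by a null set. Being a union of cylinders, that null set is empty.

Thus $\psi$ depends only on finitely many bits, each of which has a literal in $\mathcal D$. A classifier finds each such bit in the limit by choosing one such literal and regarding it as false until it appears. It can therefore evaluate $\psi$ in the limit. ■

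For the vocabulary with $<$ we use a theorem of Staiger [9]: a set of worlds that is definable in monadic second-order logic over $\bar0,s,<,P$ and contains a rich world has positive measure. The form of the data in the next proposition, the design of the classifier and the use of a locking sequence come from [6], where $B$ is a particular recursive rich set.

**Proposition 8.** *Let $\mathcal V$ be enriched with $<$ only, and let $\mathcal L$ be first-order or monadic second-order. Let $B\subseteq\mathbb N$ be rich. Then parts 1 and 2 of Proposition 5 hold for*

$$
\begin{aligned}
\mathcal D&=\{P(\bar n):n\in B\}\cup\{\neg P(\bar n):n\notin B\},\\
\varphi&\equiv\exists x\,\bigl(P(x)\wedge P(s(x))\wedge\forall y\,(y<x\to\neg P(y))\bigr).
\end{aligned}
$$

**Proof.** For part 1, output $0$ until a first datum of the form $P(\bar n)$ appears. The truth value of $\varphi$ then depends only on bits $0,\dots,n+1$. If $B$ is recursive, these bits can be computed in the limit by regarding unseen data as false. The resulting classifier converges everywhere, and is correct unless $P$ is disjoint from $B$, which is a null event.

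For arbitrary $B$, the same procedure is computable relative to $B$. Accordingly, *in this proposition, computability of the classifier is understood relative to $B$*. For recursive $B$, and in particular for the data of [6], this is ordinary computability.

For part 2, let $g$ classify $\mathcal W$ in the limit following $\psi$. Let $E$ be the diagram of $0^\omega$ and $b$ the truth value of $\psi$ in $0^\omega$. There is a locking sequence [1], that is, some $\sigma\in(E\cup\{\#\})^*$ with $g(\sigma\tau)=b$ for all $\tau\in(E\cup\{\#\})^*$. Otherwise, by alternating violating extensions with an enumeration of $E$, we would obtain an environment for $0^\omega$ on which $g$ does not converge to $b$.

For $m$ greater than all numbers mentioned in $\sigma$, let $\mathfrak N_m$ interpret $P$ as $\{n\ge m:n\notin B\}$. Its diagram is $\{\neg P(\bar n):n<m,\ n\notin B\}$, which contains the data in $\sigma$ and is contained in $E$. So $\psi$ has truth value $b$ in every such $\mathfrak N_m$.

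But $\varphi$ is true in $\mathfrak N_m$ when $00$ occurs in $B$ at position $m$, and false when $01$ does. Hence some $\mathfrak N_m$ satisfies $\varphi\leftrightarrow\neg\psi$. Since $\mathfrak N_m$ is rich, Staiger's theorem shows that $\psi$ is not almost equivalent to $\varphi$. ■

## 5 Conclusion

The separation of almost everywhere classification from absolute classification following an almost equivalent sentence needs only one datum and one test world per sentence. The proof uses that the language can be enumerated, that single worlds are null and that cylinders are not. It therefore holds for the standard vocabulary exactly as stated in [6], and equally for order, Presburger arithmetic and full arithmetic. The expressive power of the language matters only when the form of the data is restricted, as it is for literals.

## References

1. Lenore Blum and Manuel Blum: *Toward a Mathematical Theory of Inductive Inference*. Information and Control 28, pp. 125–155 (1975).
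2. Georg Cantor: *Über eine elementare Frage der Mannigfaltigkeitslehre*. Jahresbericht der Deutschen Mathematiker-Vereinigung 1, pp. 75–78 (1891).
3. Heinz-Dieter Ebbinghaus and Jörg Flum: *Finite Model Theory*, 2nd edition. Springer-Verlag (1999).
4. William Gasarch, Mark Pleszkoch, Frank Stephan and Mahendran Velauthapillai: *Classification Using Information*. Annals of Mathematics and Artificial Intelligence 23, pp. 147–168 (1998).
5. William Hanf: *Model-Theoretic Methods in the Study of Elementary Logic*. In The Theory of Models, North-Holland, pp. 132–145 (1965).
6. Sanjay Jain, Eric Martin and Frank Stephan: *Absolute versus Probabilistic Classification in a Logical Setting*. Proceedings of the 16th International Conference on Algorithmic Learning Theory (2005); see also Technical Report TRC3/06, School of Computing, National University of Singapore (2006). Statement numbers refer to the extended version in nine sections.
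7. Kevin T. Kelly: *The Logic of Reliable Inquiry*. Oxford University Press (1996).
8. Marcin Przybyłko and Michał Skrzypczak: *The Uniform Measure of Simple Regular Sets of Infinite Trees*. arXiv:2001.11576 (2020).
9. Ludwig Staiger: *Rich ω-Words and Monadic Second-Order Arithmetic*. Proceedings of Computer Science Logic (CSL 1997), Springer-Verlag, LNCS 1414, pp. 478–490 (1998).
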